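# The strength of lifting for the 0-1 knapsack problem with a single continuous variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchand and Wolsey obtained five families of facets of the mixed 0-1 knapsack set by lifting the continuous variable essentially first or last. We determine how much other lifting orders can add, measured by the worst-case fraction of the integrality gap closed over all linear objectives.

First we show that with nine binary variables the five families together can close an arbitrarily small fraction of the gap. Then we allow the continuous variable to be lifted, maximally and on its own, into any facet of any restricted knapsack or complemented knapsack polytope. For sets with at most $n$ binary variables the worst-case fraction becomes positive, and equals $n^{-(1/2+o(1))n}$. This holds whether the remaining binary variables are lifted sequentially or receive arbitrary valid coefficients.

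**Key words.** mixed 0-1 knapsacks – lifting – strength of valid inequalities – threshold functions

## 1. Introduction

Our subject is the mixed 0-1 knapsack set

$$Y=\Big\{(y,s)\in B^n\times R^1_+:\ \sum_{j=1}^n a_jy_j\le b+s\Big\},$$

where $B=\{0,1\}$, all $a_j>0$, and $0\le b<\sum_j a_j$.

Marchand and Wolsey [12] derived five families of facets of conv$(Y)$. Two come from lifting $s$ into a facet of the knapsack or complemented knapsack polytope, as in [5]. The other three start from $s$ and one binary variable, and lift the rest sequentially. The five families give the convex hull of the running example in [12]. Other positions of $s$ in the lifting order, and non-sequential lifting, are mentioned there as further possibilities.

The method was later extended to bounded continuous variables [16] and general integer variables [2], and exact separation has been studied experimentally [3], [7]. For pure knapsack sets, sequential lifting can miss facets [4], and branch-and-cut with simple lifted covers can require exponential trees [8], [10]. These negative results do not settle the question for $Y$, because the method of [12] may start from *any* knapsack facet. We know of no earlier worst-case bound on the fraction of the gap that this method closes.

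In Section 2 we define the class of *knapsack liftings*. It allows every position of $s$ and every valid completion, provided that $s$ is lifted maximally and on its own. In Section 3 we give nine-variable instances on which the five families close an arbitrarily small fraction of the gap, while one inequality with $s$ in an intermediate position closes all of it. In Section 4 we prove that sequential knapsack liftings always close a fraction of at least $n^{-(1/2+o(1))n}$. In Section 5 we construct instances on which all knapsack liftings together do no better. Section 6 contains some comments.

The exponent comes from the bounds of Muroga [13], Håstad [9] and Alon and Vu [1] on the weights of threshold functions. The related question of how close two disjoint lattice polytopes can be is studied in [6]. That the hull of a disjunction can have facets lifted from neither of its terms has been observed, for instance, in [15].

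## 2. Knapsack liftings

Write $\ell(y)=\sum_j a_jy_j-b$ and $\ell^+=\max\{\ell,0\}$. For an affine function $g$, the inequality $g(y)\le s$ is valid for $Y$ if and only if $g\le\ell^+$ on $B^n$. A point $y\in B^n$ is *tight* if $g(y)=\ell^+(y)$. Passing to the complemented set of [12] replaces $y$ by $\mathbf 1-y$, $\ell$ by $-\ell$, and $s$ by the slack $s-\ell$.

A *subcube* $F\subseteq B^n$ is obtained by fixing some variables at 0 or 1. The dimension of a set is that of its affine hull.

**Definition 1.** A *seed* is a subcube $F$ together with an affine function $h$ of its free variables such that

i) $h\le0$ on $F^-=\{y\in F:\ell(y)\le0\}$,

ii) the zeros of $h$ in $F^-$ form a nonempty set of dimension $\dim F-1$, and

iii) $h>0$ at some point of $F$.

Lifting $s$ maximally into a seed gives $\beta h\le s$, where

$$\beta=\min\{\ell(y)/h(y):\ y\in F,\ h(y)>0\}>0 .$$

**Definition 2.** A valid inequality $g\le s$ is a *knapsack lifting* if $g=\beta h$ on $F$ for some seed $(F,h)$. We use the same name if $g-\ell=\beta h$ on $F$, where the seed and $\beta$ are defined with $-\ell$ in place of $\ell$.

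A knapsack lifting is *sequential* if the fixed variables are lifted maximally, one at a time. Releasing a variable $y_j$ from the value $y_j^0$ then adds to the current function $g$ the term $\gamma_j|y_j-y^0_j|$, where

$$\gamma_j=\min\{\ell^+(y)-g(y):\ y\text{ in the enlarged subcube},\ y_j\ne y_j^0\}.\tag{1}$$

All five families of [12] are knapsack liftings. For the knapsack and complemented knapsack facets, $F$ fixes only the items that exceed the relevant capacity. The continuous cover, continuous reverse cover and lifted continuous cover inequalities are sequential knapsack liftings with $\dim F=1$.

**Proposition 1.** *For every knapsack lifting there is a subcube $F$ with $\dim F\ge1$ such that*

*i) the tight points in $F$ have dimension $\dim F$, and*

*ii) among them, either those with $\ell\le0$ or those with $\ell\ge0$ have dimension at least $\dim F-1$.*

*Proof.* The zeros of $h$ in $F^-$ are tight. So is a point attaining $\beta$, and it lies off the hyperplane $h=0$. The complemented case is symmetric. □

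Consider minimizing a linear objective. Let $z_{IP}$ be its minimum over $Y$ and $z_{LP}$ its minimum over the linear relaxation, with $-\infty<z_{LP}<z_{IP}$. If adding *all* inequalities of a class raises the bound to $z$, the class *closes the fraction* $(z-z_{LP})/(z_{IP}-z_{LP})$ of the gap.

We take the infimum of this fraction over all sets $Y$ with at most $n$ binary variables and all such objectives. It is denoted $\Phi_{seq}(n)$ for sequential knapsack liftings and $\Phi_{all}(n)$ for all knapsack liftings. Clearly $\Phi_{seq}(n)\le\Phi_{all}(n)$.

*Example 1.* For $0<\varepsilon<1$, let $Y_\varepsilon$ be given by

$$4(y_1+y_2+y_3+y_4)+6(y_5+y_6+y_7)+(1+\varepsilon)(y_8+y_9)\le18+\varepsilon+s .$$

Put $x=(y_1,\dots,y_7)$, $w=(2,2,2,2,3,3,3)$, $z=y_8$ and $z'=1-y_9$. Then

$$\ell=2wx-17+(1+\varepsilon)(z-z').$$

We minimize

$$s+(s-\ell)+z+z'.\tag{2}$$

Let $y^*$ have $x=x^*=(\frac12,\dots,\frac12)$ and $z=z'=0$. All terms of (2) are nonnegative and vanish at $(y^*,0)$, so $z_{LP}=0$. At binary points with $z=z'=0$, $\ell$ is odd and takes the value $-1$. Hence $z_{IP}=1$. □

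## 3. Lifting the continuous variable first or last

Throughout this section we work with Example 1. We show that the five families cut off $(y^*,0)$ by an amount that tends to zero with $\varepsilon$.

**Proposition 2.** *Let $u$ be an affine function of $x$ with coefficient vector $\pi$, and put $M_i=\max\{u(x):x\in B^7,\ wx\le i\}$. If $M_8\le0$ and $v=u(x^*)>0$, then $\pi\ge2vw$, $M_7<M_8$ and $M_9>0$.*

*Proof.* As $u(x)+u(\mathbf 1-x)=2v$, we have $u(x)\ge2v$ whenever $wx\ge9$. In particular $M_9>0$.

Take distinct $i,i'\le4$ and $j\ge5$. Starting from the four items of weight 2 and exchanging $i'$ for $j$ raises $wx$ from 8 to 9, so $\pi_j-\pi_{i'}\ge2v$. Now start from $j$, another item of weight 3, and an item of weight 2 other than $i,i'$. Exchanging $j$ for $i$ and $i'$ gives $\pi_i+\pi_{i'}-\pi_j\ge2v$. Therefore $\pi_i\ge4v$ for all $i\le 4$, and $\pi_j\ge6v$ for all $j\ge5$.

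If $wx\le6$, an item of weight 2 can be added. If $wx=7$, an item of weight 2 can be exchanged for one of weight 3. Both moves increase $u$ and keep $wx\le8$, so $M_7<M_8$. □

### 3.1. The continuous variable last

**Proposition 3.** *There is a constant $C$ such that every knapsack or complemented knapsack facet $g\le s$ of $Y_\varepsilon$ has $g(y^*)\le C\varepsilon$.*

*Proof.* At binary points the condition $\ell\le0$ reads $wx\le8$ if $z=z'$, $wx\le7$ if $(z,z')=(1,0)$, and $wx\le9$ if $(z,z')=(0,1)$. So the knapsack polytope does not depend on $\varepsilon$. It is full-dimensional.

Let $h=u(x)+\gamma z+\gamma'z'\le0$ define one of its finitely many facets. Only the case $h(y^*)>0$ matters. Validity means

$$M_8\le0,\qquad M_7+\gamma\le0,\qquad M_9+\gamma'\le0,\qquad M_8+\gamma+\gamma'\le0 .$$

By Proposition 2, $u$ is not constant. Hence the points of the facet do not project onto a line in the $(z,z')$-plane, and at least three of these four inequalities are equalities. If the second is an equality, then $M_8+\gamma=M_8-M_7>0$. Otherwise $M_8=0$ and $\gamma=-\gamma'=M_9$, so again $M_8+\gamma>0$.

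Since $M_7<M_8$, the value $M_8$ is attained at some $x$ with $wx=8$. At this $x$, with $(z,z')=(1,0)$, we have $\ell=\varepsilon$ and $h=M_8+\gamma$. Thus $\beta\le\varepsilon/(M_8+\gamma)$, which proves the claim for knapsack facets.

Complementing all variables and then interchanging $y_8$ and $y_9$ changes the sign of $\ell$ and fixes $y^*$. As $\ell(y^*)=0$, the claim for complemented facets follows. □

### 3.2. The continuous variable first

Every inequality of the other three families arises as follows. Choose a binary point, start with the constant function equal to $\ell^+$ at that point, and release all variables in some order using (1).

**Proposition 4.** *Fix a starting point and an order, and let $g_\varepsilon\le s$ be the resulting inequality for $Y_\varepsilon$. Then $\lim_{\varepsilon\to0}g_\varepsilon(y^*)\le0$.*

*Proof.* Formula (1) also makes sense for $\varepsilon=0$. The coefficients of $g_\varepsilon$ are continuous in $\varepsilon$, and those of $g_0$ are integers. Set $\varepsilon=0$ and suppose that $v=g_0(y^*)>0$. Then $v\ge\frac12$.

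Let $u$ be the restriction of $g_0$ to $z=z'=0$, with coefficient vector $\pi$. Proposition 2 gives $\pi\ge w$. It also applies to $u(\mathbf 1-x)-(2w(\mathbf 1-x)-17)$, and gives $2w-\pi\ge w$. Hence $\pi=w$.

It follows that $\ell^+-g_0$ equals $|\ell|/2$ plus a function of $(z,z')$ alone. A tight point therefore minimizes $|\ell|$ among the points with the same $(z,z')$, and so has $wx\in\{8,9\}$.

The starting point is tight. Releasing the first variable of $x$ creates another tight point whose $x$-part differs from it in that variable only. Their values of $wx$ differ by 2 or 3, a contradiction. □

**Proposition 5.** *As $\varepsilon\to0$, the fraction of the gap of Example 1 closed by the five families of [12] together tends to zero.*

*Proof.* There are finitely many starting points and orders. By Propositions 3 and 4, there are numbers $s_\varepsilon\ge0$ tending to zero such that $(y^*,s_\varepsilon)$ satisfies all five families. Its objective value is $2s_\varepsilon$. □

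*Example (continued).* Fix $z=z'=0$. The points with $wx=8$ have dimension 6, so $h=wx-8$ is a seed, with $\beta=1$. Lifting $y_9$ and then $y_8$ gives

$$wx-8+\varepsilon z-z'\le s .$$

This inequality bounds (2) below by $1+\varepsilon z+\varepsilon z'$. So lifting $s$ after seven of the nine binary variables closes the whole gap. □

## 4. Lifting the continuous variable in any position

We now show that, for fixed $n$, this behaviour disappears when all positions are allowed.

Let $\omega(n)$ be the least integer with the following property. For every affine function $\ell$ without zeros on $B^n$ there is an integer vector $w$ with $|w_j|\le\omega(n)$ such that $wp<wq$ whenever $p,q\in B^n$ and $\ell(p)<0<\ell(q)$. The function $\omega$ is nondecreasing, and

$$\omega(n)=n^{(1/2+o(1))n}.\tag{3}$$

The upper bound is in [13]. The lower bound is proved in [9] for powers of two and in [1] for all $n$.

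**Proposition 6.** $\displaystyle \Phi_{seq}(n)\ge\frac1{4n^2(n+1)\,\omega(n)}.$

*Proof.* The bound decreases with $n$, so suppose that $Y$ has exactly $n$ binary variables. Normalize the objective so that $z_{LP}=0$ and $z_{IP}=1$. By linear programming duality it can be written as

$$\sum_j r_j\delta_j(y)+\alpha s+\bar\alpha\,(s-\ell(y)),$$

where $r_j,\alpha,\bar\alpha\ge0$ and each $\delta_j(y)$ is $y_j$ or $1-y_j$. Let $(y^*,s^*)$ be a point of the linear relaxation that satisfies all sequential knapsack liftings, and let $\varepsilon$ be its objective value.

*Step 1: fixing the expensive variables.* Let $J=\{j:r_j>1/(2n)\}$, and let $G$ be the subcube on which $\delta_j=0$ for all $j\in J$. Then

$$\sum_{j\in J}\delta_j(y^*)\le2n\varepsilon,\qquad \alpha\ell^++\bar\alpha(-\ell)^+\ge\tfrac12\ \text{ on }G.\tag{4}$$

So $\ell$ has no zero on $G$. It takes both signs there. Otherwise, by (4), the objective would be positive at every point of the relaxation with $y\in\text{conv}(G)$, whereas every linear programming optimum is such a point. Thus $\alpha,\bar\alpha>0$, and every positive value of $\ell$ on $G$ is at least $1/(2\alpha)$.

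*Step 2: seeds are almost satisfied.* Let $(F,h)$ be a seed, where $F$ is $G$ or is obtained from $G$ by fixing further variables at 0. Suppose that $M=\max_Fh\le n$. By Step 1, $\beta\ge1/(2\alpha M)$.

After $s$, lift the variables fixed at 1, all of which lie in $J$. Lowering a variable does not increase $\ell^+$, so (1), evaluated at a lowered tight point, gives $\gamma_j\le0$. The maximum of the current function therefore stays equal to $\beta M$, and (1) also gives $\gamma_j\ge-\beta M$. Then lift the variables fixed at 0, for which $\gamma_j\ge0$.

The resulting inequality and (4) yield $s^*\ge\beta h(y^*)-2n\beta M\varepsilon$. As $\alpha s^*\le\varepsilon$, we obtain

$$h(y^*)\le2M\varepsilon+2nM\varepsilon\le\eta,\qquad\text{where }\eta=2n(n+1)\varepsilon.\tag{5}$$

*Step 3: two nearby points.* Let $I$ be the set of free variables of $G$. Let $I_0\subseteq I$ consist of the items that fit, on their own, in the residual capacity of $G$.

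For $j\in I\setminus I_0$, fix the other variables of $I$ at 0. Then $h=y_j$ is a seed, so $y_j^*\le\eta$.

Next fix the variables of $I\setminus I_0$ at 0. The resulting knapsack polytope is down-monotone and contains the unit vectors. It is therefore described by nonnegativity and facets $\pi y\le1$ with $0\le\pi_j\le1$. Each such facet either holds on the whole cube or is a seed with $M\le n$. In both cases $\pi y^*\le1+\eta$.

Define $p$ by $p_j=y^*_j/(1+\eta)$ on $I_0$, by $p_j=0$ on $I\setminus I_0$, and by the values fixed in $G$ on $J$. Then $p\in\text{conv}\{y\in G:\ell(y)<0\}$, and $|p_j-y_j^*|\le\eta$ for $j\in I$. The same argument for the complemented set gives $q\in\text{conv}\{y\in G:\ell(y)>0\}$ with $|q_j-y_j^*|\le\eta$ for $j\in I$.

Finally take an integer vector $w$ for the subcube $G$ as in the definition of $\omega$. By integrality and convexity,

$$1\le w(q-p)\le2n\,\omega(n)\,\eta=4n^2(n+1)\,\omega(n)\,\varepsilon .$$

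□

## 5. Instances on which all knapsack liftings are weak

The construction has two ingredients. A threshold function that needs large weights forces every deep cut to have large coefficients. A small set of additional variables then prevents such a cut from being a knapsack lifting.

### 5.1. The instances

Let $w$ be a vector of $m\ge2$ positive integers with odd sum $W$. Below, $\sigma$ ranges over $\{-1,1\}^m$. We assume that every coordinate is *essential*: for each $j$ there is a $\sigma$ for which changing $\sigma_j$ changes the sign of $w\sigma$. Put

$$\Omega=\min\{\|\rho\|_1:\ \rho\in R^m,\ \rho\sigma\ge1\text{ whenever }w\sigma>0\}.$$

Every such $\rho$ has all $\rho_j\ge1$, so $\Omega\ge2$.

Let $L=\lceil\sqrt m\,\rceil$, $D=L(L+3)$ and $d=5L+6$. There are $m+d$ binary variables, $y=(x,\xi,z)$, with $x\in B^m$ and $z\in B^3$. The vector $\xi$ has $4L$ *light* and $L+3$ *heavy* coordinates. Writing $|x|=\sum_jx_j$, define

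$$\kappa(\xi)=\sum_{\text{light}}\xi_j+L\sum_{\text{heavy}}\xi_j,\qquad \nu=|x|+\kappa(\xi)-D,\qquad t=5\nu-4z_1+3z_2+3z_3,$$

$$\ell_0(x)=w(2x-\mathbf 1),\qquad \ell(y)=\ell_0(x)+(W+1)\,t(y).\tag{6}$$

After complementing $z_1$, the constraint $\ell(y)\le s$ defines a set of the form $Y$. We minimize $2s-\ell(y)$.

As $|\ell_0|\le W$, the sign of $\ell$ at a binary point is that of $t$ whenever $t\ne0$. Also $\ell$ is odd at binary points, so $z_{IP}\ge1$. Since $\ell$ takes both signs, $z_{LP}=0$.

The variables $\xi$ compensate for changes in $|x|$. Let $\xi^C$ be the vector with light coordinates $\frac12$ and heavy coordinates $(C-2L)/D$. It is affine in $C$, and $\kappa(\xi^C)=C$.

**Proposition 7.** *For every integer $C$ with $3L\le C\le D+1$, the binary solutions of $\kappa(\xi)=C$ affinely span this hyperplane, and their convex hull contains $\xi^C$.*

*Proof.* Put $j=\lfloor C/L\rfloor-2$, so that $1\le j\le L+1$. There are solutions with $j$ heavy items, and solutions with $j+1$. They use between $L$ and $3L$ light items, so neither class is empty or full.

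Exchanges within a class give all directions that preserve both counts. Passing from $j$ to $j+1$ gives the remaining direction of the hyperplane. As $j\le C/L-2<j+1$, the point $\xi^C$ lies between the barycentres of the two types of solution. □

### 5.2. The tight points of a knapsack lifting

Let $\Pi(y)=(\nu,z_1,z_2,z_3)$. Checking the eight values of $z$ modulo 5 shows that a binary point has $|t|\le1$ exactly when $\Pi(y)$ is one of the following vectors.

| | $\nu$ | $z_1$ | $z_2$ | $z_3$ | $t$ |
|---|---|---|---|---|---|
| $o$ | 0 | 0 | 0 | 0 | 0 |
| $p_1$ | 0 | 1 | 1 | 0 | −1 |
| $p_2$ | 0 | 1 | 0 | 1 | −1 |
| $q_1$ | 1 | 1 | 0 | 0 | 1 |
| $q_2$ | −1 | 0 | 1 | 1 | 1 |

The vectors $p_1,p_2,q_1,q_2\in R^4$ are linearly independent.

**Proposition 8.** *Every knapsack lifting for (6) has a tight point with $|t|\ge2$.*

*Proof.* Suppose not, and take $F$ as in Proposition 1. Let $k$ be the number of coordinates of $\Pi$ that are not constant on $F$. Every variable occurs in exactly one coordinate of $\Pi$. Hence $k\ge1$, and $\Pi(F)$ has dimension $k$. By Proposition 1 i), at least $k+1$ of the five vectors agree in the other $4-k$ coordinates.

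No two of the vectors agree in three coordinates, so $k\ne1$. No four agree in a coordinate, so $k\ne3$. The triples that agree in $\nu,z_1,z_2,z_3$ are respectively

$$\{o,p_1,p_2\},\quad\{p_1,p_2,q_1\},\quad\{o,p_2,q_1\},\quad\{o,p_1,q_1\}.$$

They are distinct, so $k\neq2$. Therefore $k=4$.

By Proposition 1 ii), the image under $\Pi$ of the tight points with $\ell\le0$, or of those with $\ell\ge0$, has dimension at least 3. But these images lie in $\{o,p_1,p_2\}$ and $\{o,q_1,q_2\}$ respectively, a contradiction. □

### 5.3. A point satisfying all knapsack liftings

Put $A=(D\sqrt d\,)^d$.

**Proposition 9.** *For the instance (6), all knapsack liftings together close a fraction of at most $7Ad/(\Omega-1)$ of the gap.*

*Proof.* Let $\tau=Ad/(\Omega-1)$. We may assume $\tau\le1$.

*Step 1: coordinates.* Define the affine maps

$$\phi(x)=\big(x,\ \xi^{D-|x|},\ 0\big),\qquad e(y)=\big(\xi-\xi^{D-|x|},\ z\big)\in R^d .$$

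Then $y=\phi(x)+(0,e(y))$, and both $\Pi$ and $t$ are linear functions of $e$.

For binary $x$ we have $3L\le D-|x|\le D$. By Proposition 7, $\phi(x)$ is then a convex combination of binary points at which $\ell=\ell_0(x)$.

*Step 2: the point.* Let $E$ consist of the binary points with $x=\mathbf 1$, $t=-1$, and those with $x=0$, $t=1$. On $E$ we have $|\ell|=1$.

By Proposition 7, $\Pi(E)=\{p_1,p_2,q_1,q_2\}$. Moreover the differences of the vectors $e(y)$, for $y\in E$ with $\Pi(y)=p_1$, span the kernel of the map $e\mapsto\Pi$. Hence $e(E)$ spans $R^d$. Choose $y^1,\dots,y^d\in E$ such that the vectors $e^i=e(y^i)$ form a basis.

For binary $y$, the entries of $e(y)$ are multiples of $1/D$ in $[-1,1]$. The determinant of the basis is thus at least $D^{-d}$ in absolute value. Cramer's rule and Hadamard's inequality give

$$e(y)=\sum_i\lambda_ie^i\quad\text{with all }|\lambda_i|\le A,\qquad\text{for every binary }y.\tag{7}$$

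Let $y^0=\phi(\frac12,\dots,\frac12)$, so that $\ell(y^0)=0$, and put

$$y^*=(1-\tau)y^0+\frac\tau d\sum_{i=1}^dy^i,\qquad s^*=3\tau .$$

As $|\ell(y^*)|\le\tau$, this point lies in the linear relaxation and has objective value at most $7\tau$. It suffices to show that it satisfies every knapsack lifting $g\le s$.

Let $v=g(y^0)$ and $\Delta=\frac1d\sum_i(1-g(y^i))$. By validity each term of this sum is nonnegative, and

$$g(y^*)=(1-\tau)v+\tau(1-\Delta).\tag{8}$$

If $v\le0$ we are done, so assume $v>0$.

*Step 3: the coefficients are large.* Write $u(x)=g(\phi(x))=v+\rho(2x-\mathbf 1)$. By Step 1, $u\le\ell_0^+$ on $B^m$. Suppose that $w\sigma>0$. Applying this inequality at $2x-\mathbf 1=-\sigma$ and at $2x-\mathbf 1=\sigma$ gives

$$\rho\sigma\ge v\qquad\text{and}\qquad(w-\rho)\sigma\ge v .$$

Since all coordinates are essential, $0<\rho_j<w_j$ for all $j$. So $\theta=\sum_j\rho_j/W$ lies in $(0,1)$, and by the definition of $\Omega$,

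$$\theta W\ge\Omega v,\qquad(1-\theta)W\ge\Omega v.\tag{9}$$

By Step 1 there is a linear function $f$ on $R^d$ such that

$$g(y)=u(x)+\theta(W+1)\,t(y)+f(e(y)).$$

As $u(\mathbf 1)=v+\theta W$ and $u(0)=v-\theta W$, we have $g(y^i)=v\pm\theta+f(e^i)$. Hence $|f(e^i)|\le(1-g(y^i))+v+2$, and (7) gives

$$|f(e(y))|\le Ad\,(\Delta+v+2)\qquad\text{for every binary }y.\tag{10}$$

*Step 4: a tight point with $|t|\ge2$.* Proposition 8 provides such a point $y$. If $t(y)\le-2$, then $\ell(y)<0$ and

$$0=g(y)\le v+\theta W-2\theta(W+1)+f(e(y)).$$

If $t(y)\ge2$, then $\ell(y)>0$. Since $u-\ell_0\le v+(1-\theta)W$, we get

$$0=g(y)-\ell(y)\le v+(1-\theta)W-2(1-\theta)(W+1)+f(e(y)).$$

In both cases (9) yields $f(e(y))\ge(\Omega-1)v$. Together with (10), this gives $v\le\tau(\Delta+v+2)$. By (8),

$$g(y^*)=v-\tau(\Delta+v+2)+3\tau\le3\tau=s^*.$$

□

We can now prove the main result.

**Proposition 10.** *Both $\Phi_{seq}(n)$ and $\Phi_{all}(n)$ equal $n^{-(1/2+o(1))n}$.*

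*Proof.* The lower bound follows from Proposition 6 and (3).

For the upper bound let $n$ be large and $r=n-\lceil6\sqrt n\,\rceil$. Take an affine function on $B^r$ that requires weights $\omega(r)$, and write it as $w_0+\sum_{j=1}^rw_j(2x_j-1)$. Then $w\sigma\ne0$ for all $\sigma\in\{-1,1\}^{r+1}$.

Replace $w$ by an integer vector of least $\ell_1$-norm that gives the same signs. By minimality, every inessential coordinate is zero. Delete these coordinates, and reflect the others so that $w>0$. If the sum is even, all values $w\sigma$ are even and nonzero, so we can add 1 to one weight without changing any sign. The resulting vector has $m\le r+1$ entries.

Let $\rho$ attain $\Omega$. Rounding the entries of $(r+1)\rho$ to the nearest integers changes each product with $\sigma$ by at most $(r+1)/2$, and so preserves all signs. Hence

$$\omega(r)\le(r+1)\Omega+\tfrac12 .$$

By (3), $\Omega\ge n^{(1/2-o(1))n}$. In particular $m\ge2$, and $w$ satisfies the assumptions of Section 5.1.

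For large $n$ the instance (6) has $m+5\lceil\sqrt m\,\rceil+6\le n$ binary variables, and $Ad=2^{O(\sqrt n\log n)}$. The claim now follows from Proposition 9. □

## 6. Comments

The two extensions mentioned in [12] have different effects on the worst case. Allowing all positions of the continuous variable raises the guaranteed fraction from zero, for $n\ge9$, to $n^{-(1/2+o(1))n}$. Allowing simultaneous lifting of the binary variables as well does not change this exponent. The proof of Proposition 6 uses only simple orders after $s$: first the variables fixed at one, then those fixed at zero, or the reverse for complemented seeds.

The instances of Section 5 have even coefficients and an odd right-hand side, like those of Jeroslow [11]. The single mixed integer rounding inequality [14] $\ell(y)+1\le2s$ therefore closes their whole gap. Thus a cut that is immediate from rounding can be out of reach of knapsack lifting, even when all facets of all the pure knapsack restrictions are available.

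These are worst-case results on the fraction of the gap closed. The instances of Proposition 10 have coefficients with $\Theta(n\log n)$ bits, and say nothing against the good computational behaviour reported in [12]. We have also not treated lifting $s$ jointly with some binary variables. It would be interesting to know how many must accompany it before a constant fraction of the gap is guaranteed.

## References

1. Alon, N., Vu, V.H. (1997): Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. J. Combin. Theory Ser. A **79**, 133–160
2. Atamtürk, A. (2003): On the facets of the mixed-integer knapsack polyhedron. Math. Program. **98**, 145–175
3. Avella, P., Boccia, M., Vasilyev, I. (2012): Computational testing of a separation procedure for the knapsack set with a single continuous variable. INFORMS J. Comput. **24**, 165–171
4. Balas, E., Zemel, E. (1978): Facets of the knapsack polytope from minimal covers. SIAM J. Appl. Math. **34**, 119–148
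5. Ceria, S., Cordier, C., Marchand, H., Wolsey, L.A. (1998): Cutting planes for integer programs with general integer variables. Math. Program. **81**, 201–214
6. Deza, A., Onn, S., Pokutta, S., Pournin, L. (2023): Kissing polytopes. arXiv:2305.18597
7. Fukasawa, R., Goycoolea, M. (2011): On the exact separation of mixed integer knapsack cuts. Math. Program. **128**, 19–41
8. Gu, Z., Nemhauser, G.L., Savelsbergh, M.W.P. (1999): Lifted cover inequalities for 0-1 integer programs: complexity. INFORMS J. Comput. **11**, 117–123
9. Håstad, J. (1994): On the size of weights for threshold gates. SIAM J. Discrete Math. **7**, 484–492
10. Hunsaker, B., Tovey, C.A. (2005): Simple lifted cover inequalities and hard knapsack problems. Discrete Optim. **2**, 219–228
11. Jeroslow, R.G. (1974): Trivial integer programs unsolvable by branch-and-bound. Math. Program. **6**, 105–109
12. Marchand, H., Wolsey, L.A. (1999): The 0-1 knapsack problem with a single continuous variable. Math. Program. **85**, 15–33
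13. Muroga, S. (1971): Threshold Logic and Its Applications. Wiley
14. Nemhauser, G.L., Wolsey, L.A. (1990): A recursive procedure to generate all cuts for 0-1 mixed integer programs. Math. Program. **46**, 379–390
15. Qu, Y., Lee, J. (2024): On disjunction convex hulls by lifting. arXiv:2407.15244
16. Richard, J.-P.P., de Farias, I.R., Nemhauser, G.L. (2003): Lifted inequalities for 0-1 mixed integer programming: basic theory and algorithms. Math. Program. **98**, 89–113
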